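\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\linf}{\infty/\infty}
\newcommand{\DI}{\Delta^{\cap}}
\newcommand{\ST}{\mathtt{ST}}

\begin{document}

\title{\bf Inference of Sparsely-changing Markov Random Fields in Linear Time with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the $\ell_0$-regularized estimator of Fattahi and G\'omez for sparsely-changing Markov random fields (MRF). Their main result is that this estimator recovers the supports of the parameters and of their changes, and can be computed exactly in $\mathcal{O}(pT^2)$ time for $p$ parameters and horizon $T$. Most of their proof concerns the computation: it combines a greedy algorithm, an exchange argument, and a reduction to a shortest path problem. We replace all three by the classical recurrence for partitioning a time interval into blocks, whose correctness here takes two inequalities. A standard queue evaluates the same recurrence in $\mathcal{O}(pT)$ time, so the simpler proof also gives a stronger theorem. We include condensed proofs of the recovery guarantee and of its consequence for Gaussian MRFs.
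\end{abstract}

\section{Introduction}

Networks of genes, brain regions, or financial assets are typically large and sparse, and only a few of their links change from one period to the next. Such systems are modeled by \textit{sparsely-changing Markov random fields (MRF)}: sequences of exponential-family distributions whose canonical parameters $\theta^*_0,\dots,\theta^*_T\in\R^p$ are sparse and have sparse differences $\theta^*_t-\theta^*_{t-1}$.

Fattahi and G\'omez~\cite{FG21} estimate these parameters by penalizing the exact numbers of nonzero entries and changes. Their main result has a statistical part and a computational part~\cite[Theorems 1 and 2]{FG21}. The first is a direct comparison with the true parameters. The difficulty lies in the second, which solves a nonconvex problem to global optimality. We prove both parts from first principles. Our contribution is a different and much shorter proof of the second part, which also lowers the worst-case runtime from quadratic to linear in $T$.

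\medskip
\noindent{\bf Notations.} We write $v_{t;k}$ for entry $k$ of a vector $v_t$, $\supp(v)$ for the set of positions of the nonzero entries of $v$, and $\|v\|_0=|\supp(v)|$. For a matrix $M$, the largest absolute row sum is $\|M\|_\infty$, the largest absolute entry is $\|M\|_{\linf}$, and the Frobenius norm is $\|M\|_F$. A minimum over the empty set is $+\infty$. Runtimes count arithmetic operations and comparisons, and are stated for $T\geq1$.

The proofs are collected in Appendix~\ref{app}.

\subsection{Warm-up: Deciding Where to Put the Zeros}\label{sec:warm}

For a single parameter, the estimator picks a value $x_t$ from a given interval $\Delta_t$ at each time. It pays $1-\gamma$ for each nonzero value and $\gamma$ for each change. Choosing zero whenever possible need not be optimal.

\medskip
\noindent{\bf Example 1.} {\it Let $\Delta_0=\Delta_2=[1,3]$ and $\Delta_1=[0,2]$. The sequence $(1,0,1)$ costs $2$, while $(1,1,1)$ costs $3(1-\gamma)$. Thus, for $\gamma>1/3$, the available zero is not worth the two changes that it causes.}
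\medskip

The proof in~\cite{FG21} is organized around the choice of zeros, and has four steps. First, a greedy algorithm is shown to minimize the number of changes on every prefix (Proposition~1 there). Second, an exchange argument shows that an optimal solution vanishes everywhere or nowhere on each stretch of time where zero is feasible (Lemma~7). Third, the objective is decomposed into a path length in a graph on the maximal such stretches, with separate terms for the two ends of the horizon (Theorem~5). Fourth, greedy runs are shared among the arcs to compute their weights (Theorem~6).

These steps are needed because the part of a solution between two stretches of zeros is again an optimization problem. We instead cut a solution \textit{at every change}. Each piece is then constant, and its cost is an explicit formula.

\section{Proposed Approach}

Let $y_t=\widetilde F^*(\widehat\mu_t)\in\R^p$ be a preliminary estimate of $\theta_t^*$, obtained by applying an \textit{approximate backward mapping} to the empirical moments. In this section, $y_t$ is part of the input and may be any vector. Given $\gamma\in[0,1]$ and $\lambda_t\geq0$, the estimator $\{\widehat\theta_t\}_{t=0}^T$ of~\cite{FG21} is any optimal solution of
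\begin{subequations}\label{opt}
\begin{align}
\min\ \ &(1-\gamma)\sum_{t=0}^T\|\theta_t\|_0+\gamma\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_0\\
\text{s.t.}\ \ &\|\theta_t-y_t\|_\infty\leq\lambda_t,\qquad t=0,\dots,T.
\end{align}
\end{subequations}
We begin with the statistical part of the result.

\begin{theorem}[Estimation error and sparsistency; {\cite[Theorem 1]{FG21}}]\label{thm_stat}
Let $0<\gamma<1$, $\mathcal{S}_t=\supp(\theta_t^*)$, and $\mathcal{D}_t=\supp(\theta^*_t-\theta^*_{t-1})$. Suppose that
\begin{itemize}
\item[(i)] $\|\theta_t^*-y_t\|_\infty<\lambda_t$ for $0\leq t\leq T$;
\item[(ii)] $|\theta^*_{t;k}|\geq2\lambda_t$ for $0\leq t\leq T$ and $k\in\mathcal{S}_t$;
\item[(iii)] $|\theta^*_{t;k}-\theta^*_{t-1;k}|\geq2\lambda_t+2\lambda_{t-1}$ for $1\leq t\leq T$ and $k\in\mathcal{D}_t$.
\end{itemize}
Then every optimal solution of~\eqref{opt} has the following properties:
\begin{itemize}
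\item[-] (Sparsistency) $\supp(\widehat\theta_t)=\mathcal{S}_t$ for all $t$, and $\supp(\widehat\theta_t-\widehat\theta_{t-1})=\mathcal{D}_t$ for all $t\geq1$.
\item[-] (Estimation error) $\|\widehat\theta_t-\theta^*_t\|_\infty\leq2\lambda_t$ and $\|\widehat\theta_t-\theta^*_t\|_2\leq2\sqrt{|\mathcal{S}_t|}\,\lambda_t$ for all $t$.
\end{itemize}
\end{theorem}

The reason is that $\theta^*$ minimizes every term of the objective simultaneously over the feasible set. The underlying comparison is the one used in~\cite{FG21}, and we claim no new idea for this part. Making it term by term reduces the proof to one paragraph.

\begin{theorem}[Computational complexity]\label{thm_time}
For every input and every $\gamma\in[0,1]$, an optimal solution of~\eqref{opt} can be found sequentially in $\mathcal{O}(pT)$ time and memory.
\end{theorem}

Theorem~\ref{thm_time} contains the $\mathcal{O}(pT^2)$ bound of~\cite[Theorem 2]{FG21}, and does not require conditions (i)--(iii). A linear bound is obtained in~\cite{FG21} when each coordinate has $\mathcal{O}(1)$ maximal stretches on which zero is feasible; we need no such restriction. Our method, described in \S\ref{sec:alg}, charges each constant block $\gamma$, plus $1-\gamma$ per entry if the block cannot be set to zero. It then finds a cheapest partition into blocks.

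\medskip
\noindent{\bf Example 1 (continued).} {\it The single block $\{0,1,2\}$ costs $3-2\gamma$, either partition into two blocks costs $3-\gamma$, and the three singletons cost $2+\gamma$. The first block does not begin with a change, so we subtract $\gamma$ and obtain the optimal value $\min\{3(1-\gamma),2\}$.}

\section{Related Works}

The tools that we use are classical, and we indicate their sources here.

\medskip
\noindent{\bf Inference of time-varying MRF.} The closest works are~\cite{FG21} and its sequel~\cite{FG23}. The sequel allows other temporal penalties and computes the solutions for all $\gamma$ in $\mathcal{O}(pT^3)$ time. For the $\ell_0$ temporal penalty, it still calls a greedy subroutine inside a dynamic program. We are not aware of an earlier worst-case linear bound for~\eqref{opt}. Both papers build on the elementary estimators of Yang, Lozano and Ravikumar~\cite{YLR14}. Our treatment of the Gaussian case follows the outline of~\cite{YLR14,FG21}. It uses polarization as in~\cite{RWRY11}, and the shrinkage property of soft-thresholding as in~\cite{Don95,RLZ09}.

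\medskip
\noindent{\bf Optimal partitioning.} Recursion on the last block of a partition goes back to Bellman~\cite{Bel61}; the form used here appears in Jackson et al.~\cite{Jac05} and Friedrich et al.~\cite{FKLW08}. Blocks whose value must lie in an intersection of intervals also occur in multiscale change-point inference~\cite{FMS14}. Behdin et al.~\cite{BBRM26} handle both $\ell_0$ penalties by dynamic programming, with a quadratic loss in place of interval constraints. The monotone queue of Lemma~\ref{lem_queue} is the standard device for running minima~\cite{Dou96,Lem06}, and has been used to accelerate other partition problems~\cite{JZZ22}. What we add is the observation that these tools solve~\eqref{opt} directly, with no structural analysis of its optimal solutions.

\section{Time-varying GMRFs}

For completeness, we also derive the sample complexity bound for sparsely-changing Gaussian MRFs (GMRF). At each time $t$, we observe $N_t$ independent samples $X_t^{(n)}\sim\mathcal{N}(0,\Sigma_t)$ in dimension $d\geq2$, and form $\widehat\Sigma_t=\frac1{N_t}\sum_nX_t^{(n)}{X_t^{(n)}}^\top$. The parameter $\theta^*_t$ is the upper triangle of $\Theta^*_t=\Sigma_t^{-1}$. The vector $y_t$ is the upper triangle of $[\ST_{\nu_t}(\widehat\Sigma_t)]^{-1}$. Here, the soft-thresholding operator $\ST_\nu$ keeps the diagonal, and replaces each other entry $m$ by the point of $[m-\nu,m+\nu]$ closest to zero.

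\begin{assumption}[Bounded norm and minimum signal]\label{as1}
There are positive constants $\kappa_1,\kappa_3,\beta$ such that $\|\Theta^*_t\|_\infty\leq\kappa_1$ and $\|\Sigma_t\|_{\linf}\leq\kappa_3$ for all $t$, and all nonzero entries of the matrices $\Theta_t^*$ and $\Theta^*_t-\Theta^*_{t-1}$ have magnitude at least $\beta$.
\end{assumption}

\begin{assumption}[Weak sparsity]\label{as2}
For some $0\leq q<1$, we have $\sum_j|[\Sigma_t]_{ij}|^q\leq s(q,d)$ for all $i$ and $t$, with the convention $0^0=0$.
\end{assumption}

These are the assumptions of~\cite{FG21}, less the condition on their constant $\kappa_2$, which is not needed.

\begin{theorem}[{\cite[Theorem 3]{FG21}}]\label{thm_gauss}
Under Assumptions~\ref{as1} and~\ref{as2}, there is a constant $C=C(\kappa_1,\kappa_3,\beta,q)$ with the following property. Let $0<\gamma<1$, $\zeta=\max\{\log_d(T+1),1\}$, $\tau>\zeta+2$, and
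\[
N_t\geq C\,s(q,d)^{\frac2{1-q}}\,\tau\log d,\qquad
\nu_t=\kappa_3\sqrt{\frac{8\tau\log d}{N_t}},\qquad
\lambda_t=5\kappa_1^2\nu_t .
\]
With probability at least $1-4d^{-\tau+\zeta+2}$, all $y_t$ are well-defined, and every optimal solution of~\eqref{opt} recovers the supports of all $\Theta^*_t$ and $\Theta^*_t-\Theta^*_{t-1}$ and satisfies
\[
\|\widehat\Theta_t-\Theta^*_t\|_{\linf}\leq2\lambda_t,\qquad
\|\widehat\Theta_t-\Theta^*_t\|_F\leq2\sqrt{2|\mathcal{S}_t|}\,\lambda_t,\qquad t=0,\dots,T.
\]
\end{theorem}

We do not revisit the kernel-averaged variant~\cite[Theorem 4]{FG21}, which is a further application of Theorem~\ref{thm_stat} with a different $y_t$.

\section{Solution Method}\label{sec:alg}

As observed in~\cite{FG21}, neither the objective nor the constraints of~\eqref{opt} couple different coordinates. We therefore fix a coordinate $k$, put $\Delta_t=[l_t,u_t]=[y_{t;k}-\lambda_t,\,y_{t;k}+\lambda_t]$, and solve
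\begin{equation}\label{scalar}
\min_{x\in\Delta_0\times\dots\times\Delta_T}\ f(x)=(1-\gamma)\,\big|\{t:x_t\neq0\}\big|+\gamma\,\big|\{t\geq1:x_t\neq x_{t-1}\}\big|.
\end{equation}

\subsection{Partitioning into blocks}

\begin{definition}
A {\bf block} is a set of consecutive times $\{j,\dots,t\}$. With $\DI_{j\to t}=\Delta_j\cap\dots\cap\Delta_t$, its {\bf cost} is
\[
c(j,t)=\begin{cases}
\gamma&\text{if }0\in\DI_{j\to t},\\
\gamma+(1-\gamma)(t-j+1)&\text{if }0\notin\DI_{j\to t}\text{ and }\DI_{j\to t}\neq\emptyset,\\
+\infty&\text{if }\DI_{j\to t}=\emptyset.
\end{cases}
\]
\end{definition}

Let $V_t$ be the least total cost of a partition of $\{0,\dots,t-1\}$ into blocks. It is finite, since singletons have finite cost. Splitting off the last block gives
\begin{equation}\label{rec}
V_0=0,\qquad V_{t+1}=\min_{0\leq j\leq t}\big\{V_j+c(j,t)\big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Algorithm for solving~\eqref{scalar}}\label{alg}
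\begin{algorithmic}[1]
\STATE Evaluate~\eqref{rec} for $t=0,\dots,T$, storing a minimizing index $j$ for each $t$;
\STATE Follow the stored indices back from $t=T$ to obtain a cheapest partition of $\{0,\dots,T\}$;
\STATE On each of its blocks $\{j,\dots,t\}$, set $\widehat x$ equal to one point of $\DI_{j\to t}$, choosing $0$ if possible;
\STATE {\bf Return} $\widehat x$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
Algorithm~\ref{alg} returns an optimal solution of~\eqref{scalar}, and the optimal value is $V_{T+1}-\gamma$.
\end{proposition}

For a fixed $t$, the intervals $\DI_{j\to t}$ for $j=t,t-1,\dots,0$ are obtained in constant time each. Thus line~1 takes $\mathcal{O}(T^2)$ time, and the other lines take $\mathcal{O}(T)$ time because the blocks are disjoint. Summing over the $p$ coordinates, we see that \textit{Proposition~\ref{prop} alone proves the original bound}~\cite[Theorem 2]{FG21}.

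\subsection{Linear-time implementation}

This subsection is needed only for the improved bound. Each finite case of $c(j,t)$ is affine in $j$ and $t$, so~\eqref{rec} reduces to minimizing stored numbers over windows that move forward in time. Such minima cost constant time on average.

\begin{lemma}[Monotone queue; see~\cite{Dou96,Lem06}]\label{lem_queue}
Consider an initially empty queue of numbers with three operations: append an entry, delete the oldest entry, and report a smallest entry with its index. Any sequence of $n$ operations can be executed online in $\mathcal{O}(n)$ time and memory.
\end{lemma}

In Appendix~\ref{app_time}, we prove the lemma and use it to execute line~1 in $\mathcal{O}(T)$ time.

\section{Conclusion}

We gave a short proof of the main result of Fattahi and G\'omez on sparsely-changing MRFs. Once a solution is cut at all of its changes, computing their estimator becomes an ordinary partition problem with explicit block costs. No greedy subroutine, exchange argument, or case distinction on $\gamma$ is required, and the problem can be solved in time linear in the number of variables.

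\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm_stat}}

By (i), $\theta^*$ is feasible, and every feasible $\theta$ satisfies $\|\theta_t-\theta^*_t\|_\infty<2\lambda_t$. Hence, passing from $\theta^*$ to $\theta$ moves each entry at time $t$ by less than $2\lambda_t$, and each difference by less than $2\lambda_t+2\lambda_{t-1}$. By (ii) and (iii), no nonzero entry or difference can reach zero. The objective is a positively weighted sum of the indicators that these entries and differences are nonzero, and we have just shown that $\theta^*$ minimizes each indicator. An optimal $\widehat\theta$ must therefore agree with $\theta^*$ on every indicator, which is sparsistency. In particular, $\widehat\theta_t-\theta^*_t$ is supported on $\mathcal{S}_t$. Its entries are smaller than $2\lambda_t$ in magnitude, so both error bounds follow. $\hfill\square$

\subsection{Proof of Proposition~\ref{prop}}

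Cut any feasible $x$ at its changes. This gives a partition with one more block than $x$ has changes. On each block, the value of $x$ lies in all of the block's intervals. So the block costs $\gamma$ if this value is zero, and at most $\gamma$ plus $1-\gamma$ per entry otherwise. Summing over the blocks gives $V_{T+1}\leq f(x)+\gamma$.

Conversely, the output $\widehat x$ is feasible, changes only between blocks of a cheapest partition, and is nonzero only on blocks that were charged $1-\gamma$ per entry. Hence $f(\widehat x)+\gamma\leq V_{T+1}$. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm_time}}\label{app_time}

\noindent{\it Proof of Lemma~\ref{lem_queue}.} Keep a doubly linked list, in order of arrival, of those entries that are strictly smaller than all later entries. Its values increase, and its front is a smallest entry of the queue. To append $a$, remove from the back of the list all entries that are at least $a$, and then add $a$. To delete the oldest entry of the queue, remove the front of the list if it has that index. Each entry joins and leaves the list at most once. $\hfill\square$

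\medskip
\noindent{\it Proof of Theorem~\ref{thm_time}.} By Proposition~\ref{prop} and the paragraph after it, it suffices to execute line~1 of Algorithm~\ref{alg} in $\mathcal{O}(T)$ time and memory. Define
\[
A_t=\{0\leq j\leq t:\DI_{j\to t}\neq\emptyset\},\qquad Z_t=\{0\leq j\leq t:0\in\DI_{j\to t}\}.
\]
Then~\eqref{rec} reads
\begin{equation}\label{window}
V_{t+1}=\gamma+\min\Big\{\min_{j\in Z_t}V_j,\ \ (1-\gamma)(t+1)+\min_{j\in A_t}\big(V_j-(1-\gamma)j\big)\Big\}.
\end{equation}
Indeed, an index $j\in Z_t$ appears in both inner minima, but its second value is no smaller than its first. For the same reason, an index that attains~\eqref{window} also attains~\eqref{rec}.

Both sets can be maintained as queues, starting from $A_{-1}=Z_{-1}=\emptyset$. To obtain $A_t$ from $A_{t-1}$, append $t$, and delete the oldest index as long as $\max_jl_j>\min_ju_j$ over the indices present. To obtain $Z_t$ from $Z_{t-1}$, append $t$ if $0\in\Delta_t$, and delete all indices otherwise. Apply Lemma~\ref{lem_queue} to each of the sequences $-l_j$, $u_j$, and $V_j-(1-\gamma)j$ on $A_t$, and to $V_j$ on $Z_t$; note that $V_t$ is known when $t$ is appended. This supplies the deletion test and both minima in~\eqref{window}. Every index enters and leaves each queue at most once, so there are $\mathcal{O}(T)$ operations in total. $\hfill\square$

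\subsection{Proof of Theorem~\ref{thm_gauss}}

Write $s=s(q,d)$. The eigenvalues of $\Theta^*_t$ are at most $\kappa_1$, so $[\Sigma_t]_{ii}\geq1/\kappa_1$ and $s\geq\kappa_1^{-q}$. The condition on $N_t$ gives $\nu_t\leq\kappa_3\sqrt{8/C}\,s^{-1/(1-q)}$. Thus, a sufficiently large $C$ ensures that, for all $t$,
\begin{equation}\label{small}
\nu_t<\kappa_3,\qquad \kappa_1\big(\nu_t+(2\nu_t)^{1-q}s\big)\leq\tfrac12,\qquad 4\lambda_t\leq\beta.
\end{equation}
The last inequality gives conditions (ii) and (iii) of Theorem~\ref{thm_stat}. It remains to verify (i), for which we drop the subscript $t$ and write $\Theta=\Theta_t^*$.

We use the standard bound $\mathbb{P}(|\chi^2_N/N-1|\geq\epsilon)\leq2e^{-N\epsilon^2/8}$ for $0<\epsilon<1$~\cite[Example 2.11]{Wai19}, with $\epsilon=\nu/\kappa_3$. Let $v_\pm$ and $\widehat v_\pm$ be the true and empirical second moments of $X_i\pm X_j$. Then $\widehat v_\pm$ is distributed as $v_\pm\chi_N^2/N$, and
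\[
4(\widehat\Sigma_{ij}-\Sigma_{ij})=(\widehat v_+-v_+)-(\widehat v_--v_-),\qquad v_++v_-\leq4\kappa_3.
\]
Therefore $|\widehat\Sigma_{ij}-\Sigma_{ij}|\leq\nu$ except with probability at most $4d^{-\tau}$. There are at most $d^{\zeta+2}$ triples $(i,j,t)$, so all these inequalities hold together with the stated probability. We work on this event.

Let $E=\ST_\nu(\widehat\Sigma)-\Sigma$, so that $|E_{ii}|\leq\nu$. For $i\neq j$, the interval $[\widehat\Sigma_{ij}-\nu,\widehat\Sigma_{ij}+\nu]$ contains $\Sigma_{ij}$, and so its point closest to zero lies between $0$ and $\Sigma_{ij}$. Hence
\[
|E_{ij}|\leq\min\{2\nu,|\Sigma_{ij}|\}\leq(2\nu)^{1-q}|\Sigma_{ij}|^q .
\]
It follows that $\|E\|_{\linf}\leq2\nu$ and, by~\eqref{small}, that $\|\Theta E\|_\infty\leq\frac12$. So $\Sigma+E=\Sigma(I+\Theta E)$ is invertible, and $R=(\Sigma+E)^{-1}-\Theta$ satisfies $R=-\Theta E\Theta-\Theta ER$. Using $\|AB\|_{\linf}\leq\|A\|_\infty\|B\|_{\linf}$ and the symmetry of $\Theta$, we get
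\[
\|R\|_{\linf}\leq2\kappa_1^2\nu+\tfrac12\|R\|_{\linf}.
\]
Thus $\|R\|_{\linf}\leq4\kappa_1^2\nu<\lambda$, which is (i). Theorem~\ref{thm_stat} now gives all the claims, with the factor $\sqrt2$ in the Frobenius bound accounting for the lower triangle. $\hfill\square$

\end{document}
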